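# MIN-MAX BIAS OF GM-ESTIMATES WITH GENERAL SCATTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GM-estimate of regression measures leverage by means of a scatter matrix. We ask how small its maximum bias over an $\varepsilon$-contamination neighborhood can be when this matrix may depend on the data, subject to a bound $\kappa$ on its condition number relative to the true scatter. The model has $p$ elliptical carriers, symmetric unimodal errors and no intercept. Under mild regularity conditions we obtain an explicit lower bound for monotone GM-estimates.

When the nominal scatter is known, a weighted $L_1$ estimate whose weights depend only on the carriers attains the bound exactly in two cases. The first is $\kappa\le(p+2)/3$, where one estimate is optimal for every $\varepsilon$. The second is the normal model, for any $\kappa$ at which the bound is at most 1. Together they settle the normal case for all $p$ and $\kappa$ when $\varepsilon\le0.18$. For small $\varepsilon$ the normal min-max bias has order $\varepsilon\sqrt{1+p/\kappa}$, so distortion of order $p$ is necessary and sufficient for a bias free of the dimension. When the scatter is unknown, an affine equivariant version is asymptotically min-max at the normal model as $p\to\infty$, provided $\kappa=o(p)$ and $\varepsilon$ stays a fixed factor below breakdown.

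## 1. Introduction

Exact solutions of min-max bias problems in regression are scarce. Martin, Yohai and Zamar (1989), referred to below as MYZ, found two. A least quantile estimate is optimal among M-estimates with bounded loss and a *general* residual scale, a result later extended by Yohai and Zamar (1993). The $L_1$ estimate with weights $1/\|x\|$ is optimal among monotone GM-estimates.

The second result has a narrower scope than the first, since the norm of $x$ is computed from the true scatter matrix of the carriers. The resulting bias grows with the number $p$ of carriers. Table 1 of MYZ shows that it grows much faster when the true scatter is replaced by the estimate of Tyler (1987). This suggests that the true matrix is the ideal, and that a scatter estimate should stay as close to it as possible.

We examine this suggestion by allowing a general scatter functional, much as MYZ allow a general scale. Call its largest condition number over the neighborhood, relative to the true scatter, its *distortion*. We prove a lower bound $b_\kappa(\varepsilon)$ for the maximum bias at distortion $\kappa$, under assumptions A1–A4 below. With known nominal scatter, the bound is attained when $\kappa\le(p+2)/3$, and at the normal model whenever $b_\kappa(\varepsilon)\le1$. It equals the MYZ value at $\kappa=1$ and *decreases* with $\kappa$. In particular, a scatter estimate whose distortion is bounded independently of $p$ forces a GM breakdown point $O(p^{-1/2})$. A suitable distortion of the known scatter gives a breakdown point above $0.24$ for every $p$.

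The decay of GM breakdown points with $p$ was studied by Maronna, Bustos and Yohai (1979) and Maronna and Yohai (1991). He and Simpson (1993) gave a lower bound for the bias of all equivariant estimates, and showed that locally linear estimates have sensitivity of order at least $\sqrt p$. Our bound holds at fixed $\varepsilon$ and does not require local linearity.

There are several known ways to escape the dependence on $p$. One-step GM-estimates inherit a high breakdown point from their initial estimates [Simpson, Ruppert and Carroll (1992)]. The projection estimates of Maronna and Yohai (1993) have roughly twice the least possible bias. Diakonikolas, Kane, Pensia and Pittas (2023) obtain error $O(\varepsilon)$ for normal carriers by a fast algorithm. Closest to our approach, Pensia, Jog and Loh (2020) filter the carriers before a convex fit and obtain $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ for standard normal carriers, while Giloni, Simonoff and Sengupta (2006) choose $L_1$ weights to improve breakdown at a fixed design. Thus a dimension-free order of bias is not new in itself. Our contribution is the exact relation between the distortion of the scatter and the bias of the regression.

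Section 2 defines the class of estimates, and Section 3 proves the lower bound. Section 4 attains it for $\kappa\le(p+2)/3$, and Section 5 treats larger $\kappa$ at the normal model. Section 6 deals with unknown scatter. Section 7 compares the resulting biases with those in MYZ and lists what remains open.

## 2. Setup and GM-estimates with general scatter

### 2.1. *The target model*

Let $y=x'\theta_0+u$, where $x\in\mathbb R^p$, $p\ge2$, is elliptical about the origin with scatter matrix $A$, and $u$ is independent of $x$. Bias is measured in the norm defined by $A$. As in MYZ, we use coordinates in which $\theta_0=0$ and $A=I$. The distributions $F_0$ of $u$ and $G_0$ of $x$ satisfy the following assumptions throughout.

**A1.** $F_0$ has a continuous symmetric density $f_0$, strictly decreasing on $[0,\infty)$.

**A2.** $G_0$ is spherical and has no atom at $0$.

The *normal model* is $F_0=N(0,1)$, $G_0=N(0,I)$. Let $H_0$ be the law of $(y,x)$. For $0<\varepsilon<1/2$ put
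$$\mathcal V_\varepsilon=\{(1-\varepsilon)H_0+\varepsilon H^*: H^*\text{ arbitrary}\},\qquad B_\varepsilon(T)=\sup_{H\in\mathcal V_\varepsilon}\|T(H)\|,\qquad \delta=\frac{\varepsilon}{1-\varepsilon}.$$
The $x$-marginals of $H$ and $H^*$ are denoted by $G$ and $Q$, so that $G=(1-\varepsilon)G_0+\varepsilon Q$. We write $\|x\|_M=(x'Mx)^{1/2}$, and $\preceq$ for the positive semidefinite order. Quotients with a norm of $x$ in the denominator are taken to be zero at $x=0$.

### 2.2. *The estimates*

Let $s(H)>0$ be a scale functional and $C(H)$ a positive definite matrix functional. Both may depend on the responses as well as on the carriers. A *GM-estimate with general scatter* is a solution $\theta=T(H)$ of
$$E_H\,\eta\Big(\frac{y-x'\theta}{s(H)},\|x\|_M\Big)\frac{x}{\|x\|_M}=0,\qquad M=C(H)^{-1}.\tag{2.1}$$

**A3.** $\eta(r,v)$ is measurable, odd and nondecreasing in $r$, and $\sup_{r\in\mathbb R,\,v>0}\eta(r,v)=1$.

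**A4.** $s(H)$ and the largest eigenvalue of $C(H)$ are bounded on $\mathcal V_\varepsilon$, and at least one of the following holds:

(i) $\eta(r,v)\to1$ as $r,v\to\infty$.

(ii) When $H^*$ is a point mass at $(y_0,x_0)$, $C(H)$ is continuous in $x_0$ for each $y_0$.

Alternative (ii) admits weights that reject distant carriers. For $\eta(r,v)=\operatorname{sgn}r$, we interpret (2.1) as the minimization of
$$E_H\frac{|y-x'\theta|-|y|}{\|x\|_M}.\tag{2.2}$$
In this case $s$ and the size of $C$ play no role, and A4 is no restriction.

The *distortion* of $C$ is
$$\sup_{H\in\mathcal V_\varepsilon}\frac{\lambda_{\max}(C(H))}{\lambda_{\min}(C(H))}.$$
In general coordinates one uses the eigenvalues of $A^{-1}C(H)$. For $1\le\kappa<\infty$, let $\mathcal T(\kappa,\varepsilon)$ be the class of estimates defined on $\mathcal V_\varepsilon$ that satisfy A3 and A4 and have distortion at most $\kappa$.

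Ties in a minimization may be broken arbitrarily. Our upper bounds hold for every choice, and equivariance refers to the set of solutions.

### 2.3. *The function $t_\kappa$*

Put $\psi(t)=2F_0(t)-1$ and $c=1/\kappa$, and define
$$t_\kappa(b)=E_{G_0}\frac{\psi(bx_1)\,x_1}{\{x_1^2+c(x_2^2+\dots+x_p^2)\}^{1/2}},\qquad b_\kappa(\varepsilon)=t_\kappa^{-1}(\delta).\tag{2.3}$$
The function $t_\kappa$ is continuous and strictly increasing from $0$ to a limit $t_\kappa(\infty)$, which depends only on $p$ and $\kappa$. Its inverse is set equal to $\infty$ on $[t_\kappa(\infty),\infty)$.

**LEMMA 2.1.** *At the normal model, with $\beta=b/\sqrt{1+b^2}$,*
$$\beta\sqrt{\frac2\pi}\Big(3+\frac{p-1}{\kappa}\Big)^{-1/2}\le t_\kappa(b)\le\beta\sqrt{\frac2\pi}\Big(\frac{p-3}{\kappa}\Big)^{-1/2},$$
*where the upper bound requires $p\ge4$.*

PROOF. Integration by parts gives $E\psi(bx_1)x_1=\beta\sqrt{2/\pi}$. Tilt $G_0$ by the weight $\psi(bx_1)x_1$. This leaves the law of $x_2,\dots,x_p$ unchanged. The tilted mean of $x_1^2$ is at most $Ex_1^4/Ex_1^2=3$, because $\psi(bz)/z$ decreases in $|z|$. Jensen's inequality now gives the lower bound. For the upper bound, drop $x_1^2$ from the denominator and use $E(\chi^2_{p-1})^{-1/2}\le(p-3)^{-1/2}$. □

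## 3. Lower bound for the maximum bias

The following rearrangement inequality lets us avoid any assumption on the direction in which $C(H)$ moves under contamination.

**LEMMA 3.1.** *Let $M$ be positive definite with condition number at most $\kappa$, and let $w$ satisfy $|w'x|\le\|x\|_M$ for all $x$. Then, for every $\theta$,*
$$E_{G_0}\,\psi(|x'\theta|)\frac{|w'x|}{\|x\|_M}\le t_\kappa(\|\theta\|).$$

PROOF. Rescale $M$ and $w$ so that $cI\preceq M\preceq I$. Condition on $\|x\|$, so that $x$ is uniform on a sphere. Put
$$Y=\frac{|w'x|}{\|x\|_M},\qquad Y^*=\frac{|x_1|}{(x_1^2+c\sum_{j\ge2}x_j^2)^{1/2}}.$$
Both lie in $[0,1]$. For $0<q<1$, the event $Y>q$ says that the quadratic form $(w'x)^2-q^2x'Mx$ is positive. This form is at most $(1-q^2)\|x\|^2$ everywhere, and at most $-cq^2\|x\|^2$ on $w^\perp$. By the Courant–Fischer theorem, its largest eigenvalue is at most $1-q^2$ and all the others are at most $-cq^2$. Rotating to its eigenbasis gives
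$$P(Y>q)\le P\Big((1-q^2)x_1^2>cq^2\sum_{j\ge2}x_j^2\Big)=P(Y^*>q).$$
The variables $X=\psi(|x'\theta|)$ and $X^*=\psi(\|\theta\||x_1|)$ have the same law. On the sphere, $X^*$ and $Y^*$ are both nondecreasing functions of $|x_1|$. Therefore
$$EXY\le\int_0^1\!\!\int_0^1\min\{P(X^*>h),P(Y^*>q)\}\,dh\,dq=EX^*Y^*.$$
Averaging over $\|x\|$ completes the proof. □

**THEOREM 3.1.** *Under A1 and A2, every $T\in\mathcal T(\kappa,\varepsilon)$ satisfies*
$$B_\varepsilon(T)\ge b_\kappa(\varepsilon).$$

PROOF. We may suppose that $B=B_\varepsilon(T)<\infty$. Fix $\zeta\in(0,1)$. We first find a point mass $H^*$ at some $(y_0,\lambda e_1)$, $\lambda>0$, such that the value $\eta^*$ of $\eta$ at this point in (2.1), with $\theta=T(H)$, is at least $1-\zeta$.

Under A4(i), take $\lambda=n$ and $y_0=n^2$. Both arguments of $\eta$ tend to infinity with $n$, so a large $n$ will do.

Under A4(ii), choose $r_0$ and $v_0>0$ with $\eta(r_0,v_0)\ge1-\zeta$, and take $y_0=n$. Let $K$ bound the eigenvalues of $C(H)$. The map $\lambda\mapsto\|\lambda e_1\|_{C(H)^{-1}}$ is continuous, vanishes at $0$, and is at least $\lambda/\sqrt K$. Hence it equals $v_0$ at some $\lambda_n\in(0,v_0\sqrt K]$. The scaled residual there is at least $(n-\lambda_nB)/s(H)$, which exceeds $r_0$ for large $n$.

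In both cases zero residuals have probability zero for large $n$, so (2.1) also holds for minimizers of (2.2).

For the $H$ just chosen, take the inner product of (2.1) with $w=Me_1/\|e_1\|_M$. This gives
$$\delta\eta^*=-E_{H_0}\,\eta\Big(\frac{u-x'\theta}{s(H)},\|x\|_M\Big)\frac{w'x}{\|x\|_M}.\tag{3.1}$$
If $\chi$ is odd and nondecreasing with $|\chi|\le1$, then for $t\ge0$, as in Lemma 5.2 of MYZ,
$$E\chi(u+t)=\int_0^\infty\chi(r)\{f_0(r-t)-f_0(r+t)\}\,dr\in[0,\psi(t)].$$
Apply this in (3.1) conditionally on $x$. Since $|w'x|\le\|x\|_M$ by the Cauchy–Schwarz inequality, Lemma 3.1 yields
$$\delta(1-\zeta)\le t_\kappa(\|\theta\|)\le t_\kappa(B).$$
Now let $\zeta\to0$. □

By Lemma 2.1, for $p\ge4$ a finite maximum bias therefore requires
$$\kappa\ge\tfrac\pi2\,\delta^2(p-3).\tag{3.2}$$
This holds under A1 and A2, since $t_\kappa(\infty)$ does not depend on the model.

## 4. A min-max estimate for $\kappa\le(p+2)/3$

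### 4.1. *The bias of weighted $L_1$ estimates*

For a unit vector $a$ define
$$L_Q(M,a)=E_Q\frac{|x'a|}{\|x\|_M},\qquad R_b(M,a)=E_{G_0}\frac{\psi(bx'a)\,x'a}{\|x\|_M}.$$

**LEMMA 4.1.** *Let $H\in\mathcal V_\varepsilon$ and $b<\infty$. If $\delta L_Q(M,a)\le R_b(M,a)$ for every unit vector $a$, then (2.2) has a minimizer, and all its minimizers have norm at most $b$.*

PROOF. Consider (2.2) along the ray $\theta=ra$. The contribution of $H_0$ has derivative $(1-\varepsilon)R_r(M,a)$, which is strictly increasing in $r$. The contribution of $H^*$ is Lipschitz with constant $\varepsilon L_Q(M,a)$. Thus (2.2) is strictly increasing for $r\ge b$ on every ray. It is also continuous, and the conclusion follows. □

### 4.2. *Choosing the scatter matrix*

Let $\mathcal D$ be the compact convex set of positive semidefinite matrices with trace 1. For $D\in\mathcal D$ put
$$M_D=cI+(1-c)D,\qquad S_Q(D)=E_Q\frac{xx'}{x'M_Dx}.$$
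Then $cI\preceq M_D\preceq I$ and $D\preceq M_D$. The next lemma is a matrix form of the first-order condition for a log-optimal portfolio [see Bell and Cover (1980)].

**LEMMA 4.2.** *For every distribution $Q$ there is a $D\in\mathcal D$ with $S_Q(D)\preceq I$.*

PROOF. This is clear if $c=1$. Otherwise let $D$ maximize the continuous function $E_Q[1_{x\ne0}\log(x'M_Dx/\|x\|^2)]$. For any unit vector $a$, the derivative in the direction $aa'-D$ is nonpositive. Hence
$$a'S_Q(D)a\le E_Q\frac{x'Dx}{x'M_Dx}\le1.\qquad\square$$

**LEMMA 4.3.** *If $\kappa\le(p+2)/3$, then $R_b(M_D,a)\ge t_\kappa(b)$ for all $b>0$, $D\in\mathcal D$ and unit vectors $a$.*

PROOF. Rotate so that $a=e_1$. Put $\varphi=\psi(bx_1)x_1\ge0$ and $N^2=c\|x\|^2+(1-c)x_1^2$. By convexity of $z^{-1/2}$,
$$\frac1{\|x\|_{M_D}}\ge\frac1N-\frac{(1-c)(x'Dx-x_1^2)}{2N^3}.$$
Sphericity gives
$$E\big(x'Dx-x_1^2\mid x_1,\|x\|\big)=-\frac{1-D_{11}}{p-1}\,(px_1^2-\|x\|^2).$$
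Since $E\varphi/N=t_\kappa(b)$, it suffices to prove that $E\{\varphi\,(px_1^2-\|x\|^2)/N^3\}\ge0$.

Given $\|x\|=r$, the variable $z=x_1^2/r^2$ has density proportional to $z^{-1/2}(1-z)^{(p-3)/2}$. The conditional expectation is therefore a positive multiple of
$$\int_0^1h(z)(1-z)^{p-2}(pz-1)\,dz,\qquad h(z)=\frac{\psi(br\sqrt z)}{(1-z)^{(p-1)/2}\{1+(\kappa-1)z\}^{3/2}}.$$
The denominator of $h$ is nonincreasing because $3(\kappa-1)\le p-1$. Hence $h$ is nondecreasing. Also $\int_0^1(1-z)^{p-2}(pz-1)\,dz=0$. We may thus replace $h(z)$ by $h(z)-h(1/p)$, which makes the integrand nonnegative. □

### 4.3. *Optimality for every $\varepsilon$*

The matrix in Lemma 4.2 depends on the unknown $Q$. A matrix with the same property can be found from $G$ alone.

Let $\kappa\le(p+2)/3$ and write $S_0(D)=S_{G_0}(D)$. This matrix is the same for every spherical $G_0$, and $S_0(D)\preceq(\kappa/p)I$ with $\kappa/p<1$. Define
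$$\Gamma(D,G)=\max_{\|a\|=1}\frac{a'\{S_G(D)-S_0(D)\}a}{a'\{I-S_0(D)\}a}.\tag{4.1}$$
Let $D(G)$ minimize this continuous function over $\mathcal D$, and let $T_\kappa(H)$ minimize (2.2) with $M=M_{D(G)}$. The estimate uses the nominal scatter $A=I$. It does not use $\varepsilon$, $F_0$ or the law of $\|x\|$.

**THEOREM 4.1.** *Assume A1, A2 and $1\le\kappa\le(p+2)/3$. Then, for every $\varepsilon\in(0,1/2)$,*
$$B_\varepsilon(T_\kappa)=\min_{T\in\mathcal T(\kappa,\varepsilon)}B_\varepsilon(T)=b_\kappa(\varepsilon).$$
*The breakdown point of $T_\kappa$ is $t_\kappa(\infty)/\{1+t_\kappa(\infty)\}$.*

PROOF. Let $H\in\mathcal V_\varepsilon$. Since $S_G-S_0=\varepsilon(S_Q-S_0)$, we have $\Gamma(D,G)\le\varepsilon$ if and only if $S_Q(D)\preceq I$. By Lemma 4.2 this holds for some $D$, and hence for the minimizer $D=D(G)$. The Cauchy–Schwarz inequality then gives $L_Q(M_D,a)\le1$ for all unit vectors $a$.

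If $b=b_\kappa(\varepsilon)$ is finite, Lemma 4.3 gives $R_b(M_D,a)\ge\delta$. Lemma 4.1 then gives $\|T_\kappa(H)\|\le b$. Since $T_\kappa\in\mathcal T(\kappa,\varepsilon)$, Theorem 3.1 supplies the reverse inequality and the case $b=\infty$. □

If $Q$ is a point mass in the direction $a$, the condition $S_Q(D)\preceq I$ forces $D=aa'$. The scatter $M_D^{-1}$ is then *contracted* along $a$, which reduces the relative weight of the outliers. A conventional scatter estimate is stretched in that direction.

The bound also governs the sample version. Under i.i.d. sampling from $H\in\mathcal V_\varepsilon$, the empirical versions of (4.1) and (2.2) converge almost surely, uniformly for $D\in\mathcal D$ and bounded $\theta$, since their integrands are bounded and uniformly Lipschitz there. Every limit point of $D(G_n)$ therefore minimizes $\Gamma(\cdot,G)$. Convexity of (2.2) gives $\limsup\|T_\kappa(H_n)\|\le b_\kappa(\varepsilon)$ almost surely.

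## 5. Arbitrary distortion at the normal model

For larger $\kappa$ we replace Lemma 4.3 by an inequality that holds on average over directions. A fixed point argument will show that this is enough.

### 5.1. *An averaged inequality*

**LEMMA 5.1.** *Let $\ell_1,\dots,\ell_p\ge0$ have sum $\Lambda>0$. Put*
$$\alpha_j=1-e^{-\ell_j},\qquad\omega_j=\frac{\alpha_j}{\sum_k\alpha_k},\qquad r^2=\sum_j(e^{\ell_j}-1),\qquad\rho^2=e^\Lambda-1.$$
*Then $r\le\rho$, and for $0\le q\le1$,*
$$\frac1r\sum_j\omega_j(1+qe^{-\ell_j})^{-1/2}\ge\frac1\rho(1+qe^{-\Lambda})^{-1/2}.$$

PROOF. Expanding $\prod_j\{1+(e^{\ell_j}-1)\}$ gives $r\le\rho$. By Jensen's inequality, the second claim follows from
$$r^2\Big(1+q\sum_k\omega_ke^{-\ell_k}\Big)\le\rho^2(1+qe^{-\Lambda}).$$
This is linear in $q$ and holds at $q=0$, so we need only consider $q=1$. The right side is then $2\sinh\Lambda$. Using $r^2=\sum_j\alpha_je^{\ell_j}$ and $\alpha_j(e^{\ell_j}+1)=2\sinh\ell_j$, the left side equals
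$$2\sum_j\sinh\ell_j+2\sum_{j<k}\alpha_j\omega_k\{\cosh(\ell_k-\ell_j)-1\}.$$
Order the $\ell_j$ increasingly. Since $\alpha_j\le\sinh\ell_j$ and $\omega_k\le1$, this is at most
$$2\sum_j\sinh\ell_j\Big\{1+\sum_{k>j}(\cosh\ell_k-1)\Big\}\le2\sum_j\sinh\ell_j\prod_{k\ne j}\cosh\ell_k\le2\sinh\Lambda.$$
The last step uses the addition formula for $\sinh$. □

**LEMMA 5.2.** *Assume the normal model, $\kappa>1$ and $0<b\le1$. If $D=\sum_i\nu_ia_ia_i'$ is a convex combination with $\|a_i\|=1$, then*
$$\sum_i\nu_iR_b(M_D,a_i)\ge t_\kappa(b).$$

PROOF. Rotate so that $D=\operatorname{diag}(m_1,\dots,m_p)$, and write $M=M_D$. We have
$$\frac1{\|x\|_M}=\sqrt{\frac2\pi}\int_0^\infty e^{-\tau^2x'Mx/2}\,d\tau.$$
For $\xi\sim N(0,v)$ we also have $E\psi(b\xi)\xi=\sqrt{2/\pi}\,k(v)$, where $k(v)=bv(1+b^2v)^{-1/2}$. Absorbing the exponential into the normal density gives
$$R_b(M,a)=\frac2\pi\int_0^\infty\det(I+\tau^2M)^{-1/2}\,k\big(a'(I+\tau^2M)^{-1}a\big)\,d\tau.\tag{5.1}$$
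The function $k$ is concave, so $R_b(M,a)\ge\sum_j(a'e_j)^2R_b(M,e_j)$. Consequently
$$\sum_i\nu_iR_b(M,a_i)\ge J:=\sum_jm_jR_b(M,e_j).$$

In (5.1), substitute $r^2=(1-c)\tau^2/(1+c\tau^2)$. The variable $r$ ranges over $(0,r_0)$, where $r_0^2=\kappa-1$. Put
$$\sigma(r)=(1-r^2/r_0^2)_+^{1/2},\qquad\ell_j=\log(1+r^2m_j).$$
Then $dr=\sqrt{1-c}\,\sigma^3d\tau$, and the eigenvalues of $I+\tau^2M$ are $\sigma^{-2}e^{\ell_j}$. Since $\sum m_j=1$, the notation agrees with that of Lemma 5.1.

Let $P(r)=e^{-\Lambda/2}=(1+\rho^2)^{-1/2}$. Then $-P'(r)=rP(r)\sum_jm_je^{-\ell_j}$, and $m_je^{-\ell_j}=\alpha_j/r^2$. With $K=2b/(\pi\sqrt{1-c})$, we obtain
$$J=K\int_0^{r_0}\frac{\sigma(r)^{p-1}}{r}\sum_j\omega_j\{1+b^2\sigma(r)^2e^{-\ell_j}\}^{-1/2}\,\{-P'(r)\}\,dr.$$
Apply Lemma 5.1 with $q=b^2\sigma(r)^2\le1$. The factor multiplying $-P'(r)$ is at least $g(\sigma(r),\rho)$, where
$$g(\sigma,\rho)=\frac{\sigma^{p-1}}{\rho}\Big(1+\frac{b^2\sigma^2}{1+\rho^2}\Big)^{-1/2}.$$
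This function increases with $\sigma$ because $p\ge2$. Since $\rho\ge r$, the factor is at least $g(\sigma(\rho),\rho)$. Finally, $\rho$ increases with $r$, and its range contains $(0,r_0)$. Changing variables gives
$$J\ge K\int_0^{r_0}g(\sigma(\rho),\rho)\,\frac{\rho\,d\rho}{(1+\rho^2)^{3/2}}.$$
The right side does not depend on $D$. When $D=e_1e_1'$ we have $\rho=r$, equality holds, and $J=t_\kappa(b)$. □

### 5.2. *Attaining the lower bound*

The argument below is in the spirit of the change of density of Lewis (1978). It uses Kakutani's theorem: a correspondence from a nonempty compact convex subset of a Euclidean space into itself, with closed graph and nonempty convex values, has a fixed point.

**THEOREM 5.1.** *Assume the normal model, and let $1\le\kappa<\infty$. If $b_\kappa(\varepsilon)\le1$, then*
$$\min_{T\in\mathcal T(\kappa,\varepsilon)}B_\varepsilon(T)=b_\kappa(\varepsilon).\tag{5.2}$$
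*The minimum is attained by an estimate (2.2) whose matrix depends only on $G$, $\kappa$, $\varepsilon$ and the nominal scatter. Moreover, (5.2) holds for all $p\ge2$ and all $\kappa$ when $\varepsilon\le0.18$.*

PROOF. By Theorem 4.1 we may assume $\kappa>1$. Put $b=b_\kappa(\varepsilon)$, and use $M=M_D$ in (2.2), where $D\in\mathcal D$ minimizes
$$\max_{\|a\|=1}\frac{L_G(M_D,a)-(1-\varepsilon)L_{G_0}(M_D,a)}{\varepsilon R_b(M_D,a)}.$$
For $H\in\mathcal V_\varepsilon$ this criterion equals
$$\lambda(D)=\max_{\|a\|=1}\frac{L_Q(M_D,a)}{R_b(M_D,a)}.$$
By Lemma 4.1 and Theorem 3.1, it suffices to find one $D$ with $\lambda(D)\le1/\delta$.

Assign to $D$ the convex hull of the matrices $aa'$ for which $a$ attains $\lambda(D)$. The ratio $L_Q/R_b$ is jointly continuous in $(D,a)$, so this correspondence has closed graph. A fixed point has the form $D=\sum_i\nu_ia_ia_i'$, with every $a_i$ a maximizer. Lemma 5.2 and the Cauchy–Schwarz inequality give
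$$\lambda(D)\,\delta\le\lambda(D)\sum_i\nu_iR_b(M_D,a_i)=E_Q\frac{\sum_i\nu_i|x'a_i|}{\|x\|_{M_D}}\le E_Q\frac{\|x\|_D}{\|x\|_{M_D}}\le1.$$

For the last assertion, Theorem 4.1 covers $\kappa\le(p+2)/3$. For larger $\kappa$, Lemma 2.1 gives $t_\kappa(1)\ge(6\pi)^{-1/2}>0.23$. Since $\varepsilon\le0.18$ implies $\delta<0.22$, we have $b_\kappa(\varepsilon)\le1$. □

As $\kappa\to\infty$, $t_\kappa(b)$ increases to $(2/\pi)\arctan b$. Thus $b_\kappa(\varepsilon)$ decreases from the bias in Theorem 5.1 of MYZ to $\tan(\pi\delta/2)$, the bias of their optimal estimate for a single carrier.

## 6. Unknown scatter

We now remove the assumption that $A$ is known. The carriers are first standardized by a matrix $\hat A$ that minimizes, over positive definite $\Sigma$,
$$d(\Sigma,G)=\sup\big\{P_G\big((a'x)(\tilde a'x)>0\big):a,\tilde a\ne0,\ a'\Sigma\tilde a=0\big\}.$$
This is a projection estimate of shape, related to those of Maronna, Stahel and Yohai (1992) and to the matrix depth of Chen, Gao and Ren (2018).

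Put $z=\hat A^{-1/2}x$, and let $D$ minimize (4.1) computed from the law of $z$. Define $\hat T_\kappa$ by (2.2), with $\|z\|_{M_D}$ as the denominator. A nonsingular linear transformation of $x$ changes $z$ only by an orthogonal map and a scalar factor. Hence $\hat T_\kappa$ is regression, scale and affine equivariant. It does not depend on $\varepsilon$.

For $\varepsilon<1/3$ put
$$\gamma=\frac{1+\sin\pi\delta}{1-\sin\pi\delta}.$$

**LEMMA 6.1.** *If $H\in\mathcal V_\varepsilon$ and $\varepsilon<1/3$, then $\hat A$ exists, and every choice of it has condition number at most $\gamma$.*

PROOF. We have $d(I,G)\le(1+\varepsilon)/2$. Suppose that $d(\Sigma,G)\le(1+\varepsilon)/2$. Let $w_1,w_2$ be orthonormal eigenvectors of $\Sigma$ for its smallest and largest eigenvalues $\lambda_1,\lambda_2$. The vectors $w_1/\sqrt{\lambda_1}\pm w_2/\sqrt{\lambda_2}$ are $\Sigma$-orthogonal, and the cosine of their Euclidean angle is $q=(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)$. Therefore
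$$(1-\varepsilon)\Big(\frac12+\frac{\arcsin q}{\pi}\Big)\le\frac{1+\varepsilon}2.$$
This gives $q\le\sin\pi\delta$, or equivalently $\lambda_2/\lambda_1\le\gamma$.

Up to scale, the minimization is thus over a compact set. Each pair $(a,\tilde a)$ may be taken to be $\Sigma^{-1/2}$ applied to an orthonormal pair. By Fatou's lemma, $d$ is then a supremum of lower semicontinuous functions of $\Sigma$, so its minimum is attained. □

**LEMMA 6.2.** *Let $\gamma^{-1}I\preceq W\preceq I$, and let $G_1$ be the law of $W^{1/2}x$ under $G_0$. Then, for all $D\in\mathcal D$,*
$$\gamma^{-1}S_0(D)\preceq S_{G_1}(D)\preceq\gamma S_0(D).$$

PROOF. Only the direction of $x$ matters, so we may take $G_0$ normal. For $x\sim N(0,\Sigma)$,
$$S[\Sigma]:=E\frac{xx'}{x'M_Dx}=\frac12\int_0^\infty\det(I+h\Sigma M_D)^{-1/2}(\Sigma^{-1}+hM_D)^{-1}\,dh.$$
Suppose that $\Sigma_1\preceq\Sigma_2\preceq\gamma\Sigma_1$. The factor $\det(\cdot)^{-1/2}$ is no larger for $\Sigma_2$ than for $\Sigma_1$, and
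$$(\Sigma_2^{-1}+hM_D)^{-1}\preceq\gamma(\Sigma_1^{-1}+hM_D)^{-1}.$$
Hence $S[\Sigma_2]\preceq\gamma S[\Sigma_1]$. Apply this to the pairs $(W,I)$ and $(\gamma^{-1}I,W)$, noting that $S[\gamma^{-1}I]=S[I]$. □

**THEOREM 6.1.** *Assume A1, A2, $1\le\kappa\le(p+2)/3$ and $\varepsilon<1/3$. Then $\hat T_\kappa\in\mathcal T(\gamma\kappa,\varepsilon)$, and*
$$b_{\gamma\kappa}(\varepsilon)\le B_\varepsilon(\hat T_\kappa)\le t_\kappa^{-1}(\hat\delta),\qquad\hat\delta^{\,2}=\gamma\delta\Big\{\delta+(\gamma-\gamma^{-1})\frac{\kappa}{p-\kappa}\Big\}.\tag{6.1}$$

PROOF. By Lemma 6.1 we may scale $W=\hat A^{-1}$ so that $\gamma^{-1}I\preceq W\preceq I$. The matrix used in (2.2) is $M=W^{1/2}M_DW^{1/2}$, which lies between $(c/\gamma)I$ and $I$. This proves the distortion bound, and Theorem 3.1 gives the first inequality.

Put $\mu=\kappa/(p-\kappa)$, so that $S_0\preceq\mu(I-S_0)\preceq\mu I$. Let $S$, $S_1$ and $S_*$ denote the expectations of $zz'/z'M_Dz$ under $H$, $H_0$ and $H^*$. By Lemma 4.2, some element of $\mathcal D$ has $S_*\preceq I$. At that element, Lemma 6.2 gives
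$$S-S_0=(1-\varepsilon)(S_1-S_0)+\varepsilon(S_*-S_0)\preceq\{\varepsilon+(1-\varepsilon)(\gamma-1)\mu\}(I-S_0).$$
The same bound on $S-S_0$ must then hold at the minimizer $D$ of (4.1). There, using Lemma 6.2 again,
$$\varepsilon S_*=(S-S_0)+\varepsilon S_0+(1-\varepsilon)(S_0-S_1)\preceq\{\varepsilon+(1-\varepsilon)(\gamma-\gamma^{-1})\mu\}I.$$
For a unit vector $a$, we have $x'a=z'W^{-1/2}a$ and $\|W^{-1/2}a\|^2\le\gamma$. The Cauchy–Schwarz inequality now gives $\delta L_Q(M,a)\le\hat\delta$.

The matrix $W^{1/2}DW^{1/2}$ has trace at most 1. Dividing it by its trace gives $\tilde D\in\mathcal D$ with $M\preceq M_{\tilde D}$. By Lemma 4.3,
$$R_b(M,a)\ge R_b(M_{\tilde D},a)\ge t_\kappa(b).$$
Lemma 4.1 completes the proof. □

**COROLLARY 6.1.** *Assume the normal model.*

(i) *Let $p\to\infty$, with $\kappa\ge1$ and $\varepsilon$ depending on $p$ in such a way that $\kappa=o(p)$ and $\limsup\delta\sqrt{\pi p/(2\kappa)}<1$. Then $\gamma\to1$, and*
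$$B_\varepsilon(\hat T_\kappa)\sim b_{\gamma\kappa}(\varepsilon)\sim b_\kappa(\varepsilon)\sim\Big(\frac{2\kappa}{\pi p\delta^2}-1\Big)^{-1/2}.$$

(ii) *For $p\ge7$ and $\kappa=p/7$, we have $B_\varepsilon(\hat T_\kappa)\le7\varepsilon+O(\varepsilon^2)$ as $\varepsilon\to0$, uniformly in $p$. The breakdown point is at least $1/11$.*

PROOF. (i) Here $\delta\to0$ and $(\gamma-\gamma^{-1})/\delta\to4\pi$, so $\hat\delta/\delta\to1$. By Lemma 2.1, at both ends of (6.1) the quantity $b/\sqrt{1+b^2}$ equals $\delta\sqrt{\pi p/(2\kappa)}\,\{1+o(1)\}$, which stays away from 1. The value $b_\kappa(\varepsilon)$ also lies between these two ends.

(ii) By Lemma 2.1, the upper bound $b$ in (6.1) is finite and satisfies $b^2/(1+b^2)\le5\pi\hat\delta^2$ whenever the right side is below 1. As $\varepsilon\to0$, the right side is $5\pi(1+2\pi/3)\varepsilon^2+O(\varepsilon^3)$, and $5\pi(1+2\pi/3)<49$. At $\varepsilon=1/11$ it is less than $0.98$. □

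In the regime of (i), then, estimating the scatter has asymptotically no cost in bias.

## 7. Comparing the min-max biases

Take $\kappa=(p+2)/3$. By Theorem 4.1 and Lemma 2.1, the maximum bias $B$ of $T_\kappa$ at the normal model satisfies
$$\frac{B}{\sqrt{1+B^2}}\le\sqrt{3\pi}\,\delta\tag{7.1}$$
in every dimension, provided the right side is below 1. Its breakdown point is at least $1/(1+\sqrt{3\pi})>0.24$.

TABLE 1. *Maximum biases at the normal model. The last row is the upper bound (7.1), rounded up. The other rows are as reported by MYZ.*

| Estimate | $\varepsilon=0.05$ | $0.10$ | $0.15$ | $0.20$ |
|---|---|---|---|---|
| GM, $p=15$, Tyler's scatter | 0.62 | ∞ | ∞ | ∞ |
| GM, $p=15$, true scatter | 0.29 | 0.68 | 1.71 | ∞ |
| Min-max S-estimate, any $p$ | 0.49 | 0.77 | 1.05 | 1.37 |
| $T_{(p+2)/3}$, any $p$, nominal scatter known | 0.17 | 0.37 | 0.65 | 1.20 |

With the true scatter, the optimal GM-estimate loses to the S-estimate once $p$ is large. With the optimally distorted scatter it has the smaller bias at all four levels, whatever the value of $p$. The S-estimate keeps the advantage of not needing $A$.

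Two cases of the min-max problem remain open. For $\kappa>(p+2)/3$ we have proved that the lower bound is attained only at the normal model with $b_\kappa(\varepsilon)\le1$. For affine equivariant estimates with $\kappa$ of order $p$, Corollary 6.1(ii) gives the right order of bias but does not identify the best constant. We have also not studied the intercept, the efficiency of these estimates, or the cost of computing their scatter matrices.
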